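# Divergence and Superlinear Convergence of the Barzilai-Borwein Descent Method for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Barzilai-Borwein descent method for multiobjective optimization (BBDMO) of Chen, Tang and Yang divides each gradient by its own Barzilai-Borwein quotient. For one objective, the underlying iteration needs no line search on strictly convex quadratics, converges locally R-linearly, and is generically superlinear in the plane. This paper determines which of these properties survive with several objectives. The first does not. For an open set of problems with two strictly convex quadratics in two variables, there are unit-step iterates that diverge geometrically. With four objectives, every formula between the long and the short one fails on an open set of problems and starting points. In contrast, near a regular Pareto point BBDMO is a perturbed single-objective Barzilai-Borwein method in dimension $n-m+1$. This gives local convergence without convexity, the sharp linear rate in terms of a reduced Hessian, and superlinear convergence for $n=m$ and, outside a thin set of starting points, for $n=m+1$. Finally, a diminishing bound on the step length restores global convergence on strongly convex problems without function evaluations. The bound is eventually inactive whenever the limit is regular.

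## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

where $F=(F_1,\dots,F_m)$ is twice continuously differentiable. The objectives usually conflict, so one looks for Pareto optimal points. The steepest descent method for multiobjective optimization (SDMO) of Mukai (1980) and Fliege and Svaiter (2000) does this without prescribed weights, but its Armijo stepsizes can be very small. Morovati et al. (2016) attached one Barzilai-Borwein (BB) stepsize to the SDMO direction. Chen, Tang and Yang (2023a) traced the small stepsizes to imbalances among the objectives and proposed BBDMO, in which every objective has its own BB quotient.

The single-objective BB method rests on three facts, all about the iteration *without* line search.

1. It converges on every strictly convex quadratic (Raydan, 1993). So does every formula between the long and the short one (Dai et al., 2019).
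2. It converges R-linearly (Dai and Liao, 2002), and locally so for nonquadratic functions (Dai et al., 2006). The sharp factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number (Yang and Yuan, 2026a).
3. It is R-superlinear on two-dimensional quadratics, apart from exceptional starting points (Barzilai and Borwein, 1988; Dai, 2013).

The multiobjective theory is of a different kind. Convergence of BBDMO and its successors is derived from a line search or from known smoothness constants. The linear rates are governed by the worst-conditioned objective (Chen et al., 2023b, 2024). For example, scaling by known smoothness constants gives the factor $(1-1/\max_i\kappa_i)^{1/2}$. Superlinear rates have been obtained by using Hessians or matrices that approximate them (Fliege et al., 2009; Prudente and Souza, 2023; Chen and Yang, 2026). To our knowledge, two basic questions have remained open. Does BBDMO converge on quadratics without a line search? And what determines its speed near a solution?

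The answer to the first question is negative in every nontrivial case: Raydan's theorem extends to BBDMO if and only if $m=1$ or $n=1$ (Theorem 1 and Corollary 1). No choice between the long and short formulas repairs this, even for almost all starting points (Theorem 2). BB steps are known to cycle under bound constraints (Dai and Fletcher, 2005) and on nonquadratic functions (Burdakov et al., 2019). Our examples are unconstrained and quadratic, so the failure comes only from the interaction of the objectives.

The second question is answered by an exact formula for the BBDMO direction near a regular Pareto point. It shows that the scaling acts as a second-order correction of the SDMO direction, and that the iteration follows the scalar BB method for a reduced Hessian of size $n-m+1$. From this we obtain the sharp local rate (Theorem 3), superlinear convergence without any matrix approximation (Theorem 4), and a globalization that preserves both (Theorem 5).

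Sect. 2 fixes notation. Sect. 3 presents the counterexamples, and Sect. 4 proves the convergence results. Sect. 5 relates them to published experiments, and Sect. 6 concludes.

## 2. Notations and Definitions

- $[m]=\{1,\dots,m\}$, and $\Delta_m$ is the unit simplex in $\mathbb R^m$.
- $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2,\dots$ is the standard basis.
- $JF(x)\in\mathbb R^{m\times n}$ is the Jacobian of $F$.
- The *slope* of $(u_1,u_2)\in\mathbb R^2$ is $u_2/u_1$.

**Definition 1.** A point $x^*$ is *Pareto optimal* if no $x$ satisfies $F(x)\le F(x^*)$ componentwise and $F(x)\ne F(x^*)$. It is *Pareto critical* if $JF(x^*)^T\lambda^*=0$ for some $\lambda^*\in\Delta_m$.

**Definition 2.** Let $m\le n$. A Pareto critical point $x^*$ is *regular* if the following hold.

- (R1) $\operatorname{rank}JF(x^*)=m-1$.
- (R2) All entries of $\lambda^*$ are positive.
- (R3) The *reduced Hessian*
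$$H=P\sum_{i\in[m]}\lambda_i^*\nabla^2F_i(x^*)\Big|_T$$
is positive definite. Here $T=\ker JF(x^*)$ and $P$ is the orthogonal projection onto $T$.

These are the usual nondegeneracy conditions (see Hillermeier, 2001). For two strongly convex objectives and $n\ge2$, every Pareto point other than the individual minimizers is regular.

We have $\dim T=n-m+1$. Write $\mu\le L$ for the extreme eigenvalues of $H$, and set

$$\kappa_T=L/\mu,\qquad R(h)=\langle h,Hh\rangle/\|h\|^2.$$

The number $\kappa_T$ does not change when the objectives are multiplied by positive constants. If all the Hessians are positive definite, it is at most their largest condition number, and it can be arbitrarily smaller.

## 3. Barzilai-Borwein Descent Method without Line Search

For $\alpha\in\mathbb R^m$ with positive entries, let

$$d(x,\alpha)=\arg\min_{d\in\mathbb R^n}\ \max_{i\in[m]}\frac{\langle\nabla F_i(x),d\rangle}{\alpha_i}+\frac12\|d\|^2 .$$

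By duality, $-d(x,\alpha)$ is the projection of the origin onto the convex hull of the vectors $\nabla F_i(x)/\alpha_i$. The variational inequality for this projection gives the following description.

**Lemma 1.** We have $d=d(x,\alpha)$ if and only if, for some $w\ge0$,

$$d=-\sum_iw_i\nabla F_i(x),\qquad\sum_iw_i\alpha_i=1,\qquad\langle\nabla F_i(x),d\rangle\le-\alpha_i\|d\|^2\quad(i\in[m]).$$

Given a *starting pair* $x^{-1}\neq x^0$, we consider the iteration

$$x^{k+1}=x^k+\beta_kd^k,\qquad d^k=d(x^k,\alpha^k),\qquad 0<\beta_k\le1.\tag{1}$$

If $d^k=0$, then $x^k$ is Pareto critical and the sequence is continued as a constant. With $s^k=x^{k+1}-x^k$ and $y_i^k=\nabla F_i(x^{k+1})-\nabla F_i(x^k)$, the quotients of the long and the short BB formulas are

$$\rho_i^k=\frac{\langle s^{k-1},y_i^{k-1}\rangle}{\|s^{k-1}\|^2},\qquad\hat\rho_i^k=\frac{\|y_i^{k-1}\|^2}{\langle s^{k-1},y_i^{k-1}\rangle}.$$

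*Pure BBDMO* is (1) with $\alpha_i^k=\rho_i^k$ and $\beta_k=1$. It is the basic iteration of Chen et al. (2023a, Sect. 4.1), and it is the BB method when $m=1$. Its iterates do not change when the objectives are multiplied by positive constants.

We use two observations. First, suppose that $s=-\nabla F_j(x)/\alpha_j$ is nonzero and

$$E_i:=\frac{\langle\nabla F_i(x),s\rangle}{\|s\|}+\alpha_i\|s\|<0\qquad\text{for all }i\ne j.\tag{2}$$

Then $d(x,\alpha)=s$ by Lemma 1.

Second, consider scalar BB steps on a quadratic with Hessian $\operatorname{diag}(a,b)$, where $0<a<b$. If the previous step has slope $\pi_{k-1}\ne0$, the two components of the gradient are multiplied by

$$\frac{(b-a)\pi_{k-1}^2}{a+b\pi_{k-1}^2}\qquad\text{and}\qquad-\frac{b-a}{a+b\pi_{k-1}^2}.\tag{3}$$

The slopes of the gradients therefore obey the recurrence of Barzilai and Borwein (1988),

$$\pi_{k+1}=-\pi_k/\pi_{k-1}^2.\tag{4}$$

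### 3.1 Divergence with Two Objectives

**Theorem 1.** There is a nonempty open set of pairs $(A_1,A_2)$ of positive definite $2\times2$ matrices with the following property. For all $b_1,b_2\in\mathbb R^2$, pure BBDMO applied to $F_i(x)=\frac12\langle x,A_ix\rangle+\langle b_i,x\rangle$ has a starting pair for which

$$\liminf_{k\to\infty}\|x^k\|^{1/k}>1.$$

In the example, each objective has a narrow valley along a line. After two short steps along one valley, the method takes a long step perpendicular to it and lands in the other valley. This reverses an orthogonal projection, so the distance from the origin increases.

*Proof.* **Step 1: three scalar steps.** For small $\delta>0$, let

$$Q=\frac15\begin{pmatrix}4&3\\3&-4\end{pmatrix},\qquad F_1(x)=\tfrac12(\delta^3x_1^2+x_2^2),\qquad F_2(x)=F_1(Qx).$$

The reflection $Q$ sends slope $t$ to slope $q(t)=(3-4t)/(4+3t)$.

Let $x^0=(1,\delta^4p)$ and let $s^{-1}$ have slope $\tau$, where $(p,\tau)$ is near $(-\frac43,-\frac43)$. Take three scalar BB steps for $F_1$. By (4), the slopes of $\nabla F_1(x^k)$ are

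$$\pi_0=\delta p,\qquad\pi_1=-\frac{\delta p}{\tau^2},\qquad\pi_2=\frac1{\delta p\tau^2},\qquad\pi_3=-\frac{\tau^2}{\delta^3p^3}.$$

The point $x^k$ has slope $\delta^3\pi_k$, and $s^2$ has slope $\pi_2$. Hence $Qx^3$ has slope $\delta^4p'$ and $Qs^2$ has slope $\tau'$, where

$$(p',\tau')=\Theta(p,\tau):=\left(\delta^{-4}q\Big(-\frac{\tau^2}{p^3}\Big),\ \frac{3\delta p\tau^2-4}{4\delta p\tau^2+3}\right).\tag{5}$$

**Step 2: a fixed point.** The fixed points of $\Theta$ solve

$$q(-\tau^2/p^3)-\delta^4p=0,\qquad\tau-\frac{3\delta p\tau^2-4}{4\delta p\tau^2+3}=0 .$$

At $\delta=0$ this system has the solution $p=\tau=-\frac43$, and its Jacobian in $(p,\tau)$ is triangular with nonzero diagonal. The implicit function theorem gives solutions $(p_\delta,\tau_\delta)\to(-\frac43,-\frac43)$. Start from such a solution.

In each of the three steps, the first factor in (3) tends to $1$ as $\delta\to0$. Therefore

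$$x^0,x^1,x^2\to e_1,\qquad x^3\to(1,\tfrac34),\qquad\frac{s^0}{\|s^0\|},\frac{s^1}{\|s^1\|}\to-e_1,\qquad s^2\to\tfrac34e_2 .$$

Moreover, $Qx^3=\Lambda x^0$ with $\Lambda\to\frac54$, and $Qs^2$ is parallel to $s^{-1}$.

**Step 3: these are BBDMO steps.** The Hessian of $F_2$ tends to $vv^T$ with $v=(\frac35,-\frac45)$. Thus $\nabla F_2(x^k)\to(\frac9{25},-\frac{12}{25})$ for $k=0,1,2$. The quotients $\rho_2^k$ are at most $1$, and the one at $k=2$ tends to $\frac9{25}$. The three values of $E_2$ in (2) therefore tend to

$$-\frac9{25},\qquad-\frac9{25},\qquad-\frac{12}{25}+\frac9{25}\cdot\frac34=-\frac{21}{100}.$$

So for small $\delta$ the three steps are steps of pure BBDMO. The problem is homogeneous, and $Q$ exchanges the objectives. It follows that $x^{k+3}=\Lambda Qx^k$ for all $k\ge0$, with $\Lambda>1$.

**Step 4: perturbation.** By (5), the trace of $D\Theta(p_\delta,\tau_\delta)$ is of exact order $\delta^{-4}$. Its determinant is of exact order $\delta^{-3}$, because $(p,\tau)\mapsto(\tau^2/p^3,p\tau^2)$ has Jacobian determinant $-8\tau^3/p^3\neq0$. The eigenvalues are thus of orders $\delta^{-4}$ and $\delta$. Fix $\delta$ so small that the fixed point is a hyperbolic saddle.

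Now take nearby Hessians and arbitrary $b_1,b_2$. Start from $z^{-1}(1,\delta^4p)$ with previous slope $\tau$. Take three scalar steps for $F_1$ and then three for $F_2$, and express the result in the same coordinates $(z,p,\tau)$. Multiplying the iterates by $z$ only replaces $b_i$ by $zb_i$. Hence this map extends smoothly across $z=0$, depends smoothly on the Hessians, and has the form

$$(z,p,\tau)\mapsto\big(z/r(z,p,\tau),\ \Psi(z,p,\tau)\big).$$

At $z=0$, the functions $r$ and $\Psi$ do not depend on $b_1,b_2$. For the original Hessians, $\Psi(0,\cdot)=\Theta\circ\Theta$ and $r(0,p_\delta,\tau_\delta)=\Lambda^2$.

For all sufficiently close Hessians, $\Psi(0,\cdot)$ therefore has a hyperbolic saddle at which $r>1$. The six strict inequalities (2) hold near this point. As a fixed point of the three-dimensional map, it has a two-dimensional local stable manifold. This manifold is not tangent to $\{z=0\}$, since that plane contains the unstable eigenvector. So it contains points with $z>0$. Their orbits are BBDMO orbits with $\|x^k\|^{1/k}\to r^{1/6}>1$, where $r$ is evaluated at the fixed point. ∎

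**Corollary 1.** Pure BBDMO converges for all $m$-tuples of strictly convex quadratics on $\mathbb R^n$ and all starting pairs if and only if $m=1$ or $n=1$.

*Proof.* The case $m=1$ is Raydan's theorem. If $n=1$, the quotients are the exact second derivatives, so $x^1$ is the projection of $x^0$ onto the interval spanned by the individual minimizers. This point is Pareto optimal. If $m,n\ge2$, take the example above and repeat one objective as often as needed. Then add $\frac12\sum_{j>2}x_j^2$ to every objective and start the extra variables at zero. ∎

### 3.2 Failure of Every Barzilai-Borwein Formula

The divergent orbits above are unstable and use the long formula. One might hope that a random start or the short formula prevents failure. The next theorem shows that neither does.

**Theorem 2.** There are a nonempty open set of quadruples of strictly convex quadratics on $\mathbb R^3$ and a nonempty open set of starting pairs for which the following holds. If $\beta_k=1$ and the numbers $\alpha_i^k\in[\rho_i^k,\hat\rho_i^k]$ are chosen in any way, then the sequence (1) is bounded, does not converge, and has no Pareto critical accumulation point.

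*Proof.* Let $\gamma=\frac13$ and $\eta=\frac{\sqrt8}3$, and set

$$v=(\gamma,\eta,0),\qquad u=(\eta,-\gamma,0),\qquad z=-\tfrac12e_1,\qquad Q(x_1,x_2,x_3)=(-x_1,x_3,x_2).$$

The vectors $u,v,e_3$ are orthonormal, and $Qz=z+e_1$. For small $t>0$, define

$$A=uu^T+\tfrac12e_3e_3^T+t^2vv^T,\qquad B=I+2uu^T,$$

$$F_1(x)=\tfrac12\langle x-z,A(x-z)\rangle-t\langle v,x\rangle,\qquad F_2(x)=\tfrac12\langle x-z,B(x-z)\rangle-\langle e_1,x\rangle,$$

and $F_3=F_1\circ Q$, $F_4=F_2\circ Q$. Consider the compact set of pairs

$$\mathcal K=\{(x^{-1},x^0):\ \|x^0-z\|\le t^3,\ \|x^0-x^{-1}+e_1\|\le2t\}.$$

We show that $(x^{-1},x^0)\in\mathcal K$ implies $(Qx^1,Qx^2)\in\operatorname{int}\mathcal K$. All estimates below are for $t\to0$, uniformly over $\mathcal K$ and over the choices of $\alpha_i^k$. At points $z+O(t)$ we have

$$\nabla F_2=-e_1+O(t),\qquad\nabla F_3=\eta Qu+O(t),\qquad\nabla F_4=2\eta Qu+O(t),\tag{6}$$

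where $Qu=(-\eta,0,-\gamma)$.

**The first step.** Put $\zeta=x^0-z$. Since $s^{-1}=-e_1+O(t)$, we have $\eta^2-O(t)\le\alpha_1^0\le1$. Test the vector

$$s^0=-\nabla F_1(x^0)/\alpha_1^0=(tv-A\zeta)/\alpha_1^0$$

in (2). Its length is of order $t$, its direction tends to $v$, and all $\alpha_i^0\le3$. By (6), the values $E_2,E_3,E_4$ tend to $-\gamma$, $-\gamma\eta^2$, $-2\gamma\eta^2$. Hence $s^0$ is the step taken.

**The new quotients.** Since $As^0=O(t^3)$ and $A\succeq t^2I$,

$$\alpha_1^1\le\frac{\|As^0\|^2}{t^2\|s^0\|^2}=O(t^2),\qquad\nabla F_1(x^1)=-tv+O(t^3).$$

Since $\langle u,s^0\rangle/\|s^0\|=O(t^2)$, both quotients of $F_2$ are $1+O(t^4)$, and so is $\alpha_2^1$. Finally, $\langle u,Qv\rangle=-\gamma\eta$ and $\langle e_3,Qv\rangle=\eta$ give

$$\hat\rho_3^1\to\frac{\gamma^2+1/4}{\gamma^2+1/2}=\frac{13}{22},\qquad\hat\rho_4^1\to\frac{1+8\gamma^2\eta^2}{1+2\gamma^2\eta^2}=\frac{145}{97}.$$

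**The second step.** Test the vector

$$s^1=-\nabla F_2(x^1)/\alpha_2^1=e_1-B(\zeta+s^0)+O(t^4)=e_1-tv/\alpha_1^0+O(t^3).$$

We obtain

$$E_1=-\gamma t+O(t^2),\qquad E_3\le-\frac89+\frac{13}{22}+o(1),\qquad E_4\le-\frac{16}9+\frac{145}{97}+o(1).$$

All three are negative for small $t$, so $s^1$ is the step taken. It satisfies $\|s^1-e_1\|<2t$, and

$$x^2-Qz=(I-B)(\zeta+s^0)+O(t^4)=-2\Big(1-\frac1{\alpha_1^0}\Big)\langle u,\zeta\rangle u+O(t^4).$$

Thus $\|x^2-Qz\|\le(\frac14+O(t))t^3$, which proves the claim. Note also that $e_1$ is a strict descent direction for all four objectives at both $x^0$ and $x^1$.

**Conclusion.** Fix a small $t$. By symmetry, two steps also map $Q\mathcal K$ into $\operatorname{int}\mathcal K$. Write each $\alpha_i^k$ as a convex combination of $\rho_i^k$ and $\hat\rho_i^k$. Then all the conditions above are strict inequalities between continuous functions on compact sets, so they persist for all nearby quadratics. For these problems, every orbit from $\operatorname{int}\mathcal K$ moves back and forth between disjoint neighborhoods of $z$ and $Qz$. It stays in a compact set that contains no Pareto critical point. ∎

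**Remark 1.** Chen et al. (2023a) start with an SDMO step and truncate the quotients to $[\alpha_{\min},\alpha_{\max}]$. The truncation has no effect if this interval contains the spectra of the Hessians. The initialization does not help either. In both explicit examples, replace $F_i$ by $F_i/\alpha_i^0$. The orbit is unchanged and $s^0$ becomes the SDMO direction. For small $\delta$ or $t$ the Armijo rule accepts it, because $\|s^0\|\to0$ and $\rho_1^1/\alpha_1^0\to0$.

## 4. Convergence of BBDMO at Regular Pareto Points

### 4.1 Reduction to a Single Objective

Let $x^*$ be regular. By (R1), $\ker JF(x^*)^T$ is spanned by $\lambda^*$, so the gradients are affinely independent near $x^*$. Hence

$$N(x)=\operatorname{span}\{\nabla F_i(x)-\nabla F_m(x):i\in[m]\}$$

has dimension $m-1$ and varies continuously with $x$, and $N(x^*)=T^\perp$.

Let $g(x)=\sum_i\lambda_i(x)\nabla F_i(x)$, with $\sum_i\lambda_i(x)=1$, be the shortest vector in the affine hull of the gradients. The maps $\lambda$ and $g$ are $C^1$, with $\lambda(x^*)=\lambda^*$ and $g(x)\perp N(x)$. By (R2), $\lambda(x)>0$ near $x^*$. So $-g(x)$ is the SDMO direction, and it vanishes exactly at the Pareto critical points near $x^*$.

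Fix $0<\alpha_{\min}\le\alpha_{\max}$.

**Lemma 2.** Let $x$ be sufficiently close to $x^*$ and let $\alpha\in[\alpha_{\min},\alpha_{\max}]^m$. Put $g=g(x)$ and $\bar\alpha=\sum_i\lambda_i(x)\alpha_i$. Let $\nu\in N(x)$ be determined by $\langle\nabla F_i(x)-\nabla F_m(x),\nu\rangle=\alpha_i-\alpha_m$ for $i\in[m]$. Then

$$d(x,\alpha)=-\frac{\bar\alpha\,g+\|g\|^2\nu}{\bar\alpha^2+\|g\|^2\|\nu\|^2},\tag{7}$$

and all the inequalities in Lemma 1 hold with equality.

*Proof.* Denote the right side of (7) by $d$ and its denominator by $D$. Since $g\perp N(x)$ and $\nabla F_i-g\in N(x)$,

$$\langle\nabla F_i,g\rangle=\|g\|^2,\qquad\langle\nabla F_i,\nu\rangle=\alpha_i-\bar\alpha,\qquad\|d\|^2=\|g\|^2/D.$$

Hence $\langle\nabla F_i,d\rangle=-\alpha_i\|d\|^2$ for every $i$.

Write $\nu=\sum_iz_i\nabla F_i$ with $\sum_iz_i=0$. The vector $z$ is uniformly bounded, and $\sum_iz_i\alpha_i=\|\nu\|^2$. So $w=(\bar\alpha\lambda(x)+\|g\|^2z)/D$ is positive near $x^*$. It satisfies $d=-\sum_iw_i\nabla F_i$ and $\sum_iw_i\alpha_i=1$, and Lemma 1 applies. ∎

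**Remark 2.** By (7), the angle between the BBDMO and SDMO directions is $O(\|g\|)$. The scaling therefore supplies a steplength $1/\bar\alpha$ and a second-order correction. From this viewpoint, the small stepsizes of SDMO are a Maratos effect (Maratos, 1978): a good step is rejected because one objective increases.

For instance, in Example 1 of Chen et al. (2023a), the Armijo stepsize is below $0.01$. Along the same direction, the stepsize $1/(200\lambda_1+\lambda_2)\approx0.99$ reaches a Pareto optimal point exactly, but it increases the first objective.

For the iteration (1), define

$$h_k=Pg(x^k)\in T,\qquad a_k=\frac1{\beta_k}\sum_i\lambda_i(x^k)\alpha_i^k.$$

**Lemma 3.** For every $\varepsilon\in(0,1)$ there is a ball centered at $x^*$ with the following property. Suppose that $\alpha_i^k\in[\alpha_{\min},\alpha_{\max}]$ for all $i$ and $k$. Then, before termination, each estimate below holds whenever the iterates at which $g$ or $\lambda$ is evaluated lie in the ball:

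$$\|g(x^k)-h_k\|\le\varepsilon\|h_k\|,\qquad\|a_ks^k+h_k\|\le\varepsilon\|h_k\|,\tag{8}$$

$$\|h_{k+1}-(I-H/a_k)h_k\|\le\varepsilon\|h_k\|/a_k,\tag{9}$$

$$\Big|\sum_i\lambda_i(x^k)\rho_i^k-R(h_{k-1})\Big|\le\varepsilon\qquad(k\ge1).\tag{10}$$

If the Hessians are Lipschitz near $x^*$, then $\varepsilon$ can be taken proportional to the radius.

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with the radius.

Since $g(x)\perp N(x)$ and $N(x)\to T^\perp$, we have $\|g-Pg\|=o(1)\|g\|$. By (7), $a_ks^k=-g(x^k)+O(\|g(x^k)\|^2)$. This gives (8).

Since $P\nabla F_i(x^*)=0$, the derivative of $Pg$ at $x^*$ is $P\sum_i\lambda_i^*\nabla^2F_i(x^*)$. As $g$ is $C^1$,

$$h_{k+1}-h_k=P\sum_i\lambda_i^*\nabla^2F_i(x^*)s^k+o(1)\|s^k\|.$$

Together with (8), this gives (9).

Finally, $\rho_i^k=\langle u,\nabla^2F_i(x^*)u\rangle+o(1)$, where $u=s^{k-1}/\|s^{k-1}\|$. By (8), $u=-h_{k-1}/\|h_{k-1}\|+o(1)$, which gives (10). With Lipschitz Hessians, every $o(1)$ above is bounded by a constant times the radius. ∎

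### 4.2 Linear Convergence

Relations (9) and (10) describe a perturbed scalar BB iteration. To control it, we use the following inequality and the associated Lyapunov function of Yang and Yuan (2026b).

**Lemma 4** (Yang and Yuan, 2026a, Lemma 3). If $0<\mu'<L'$ and $a\in[\mu',L']$, then

$$\Big(1-\frac{\mu'}a\Big)^{\frac{L'}{\mu'+L'}}\Big(\frac{L'}a-1\Big)^{\frac{\mu'}{\mu'+L'}}\le\frac{L'-\mu'}{L'+\mu'}.$$

Fix $0<a_-\le a_+$ with $a_+\ge L$. Consider a finite or infinite sequence $h_0,h_1,\dots$ in $T$, nonzero except possibly for a last term. For $\varepsilon\le1$, call it an *$\varepsilon$-orbit* if there are $a_k\in[a_-,a_+]$ such that

$$\|h_{k+1}-(I-H/a_k)h_k\|\le\varepsilon\|h_k\|\quad(k\ge0),\qquad a_k\ge R(h_{k-1})-\varepsilon\quad(k\ge1).$$

Call it *tight* if also $a_k\le R(h_{k-1})+\varepsilon$ for $k\ge1$.

**Lemma 5.** Let $c=1-\mu/a_+$ for general orbits and $c=(\kappa_T-1)/(\kappa_T+1)$ for tight orbits. For every $q\in(c,1)$ there are $\varepsilon,C>0$ such that every $\varepsilon$-orbit of the corresponding kind satisfies $\|h_k\|\le Cq^k\|h_0\|$.

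*Proof.* Every orbit satisfies $\|h_{k+1}\|\le\Gamma\|h_k\|$ with $\Gamma=2+L/a_-$. Call $k$ a *record* if $q^{-k}\|h_k\|\ge q^{-j}\|h_j\|$ for all $j\le k$. It suffices to find $\varepsilon$ and $K$ such that no $\varepsilon$-orbit has a record $k\ge K$. Then $C=(\Gamma/q)^K$ works.

Suppose instead that there are orbits with $\varepsilon\to0$ and with records tending to infinity. Shift each record to index $0$, normalize so that $\|h_0\|=1$, and pass to a diagonal subsequence. The limit $(h_j)_{j\le0}$ satisfies

$$\Gamma^j\le\|h_j\|\le q^j,\qquad h_{j+1}=(I-H/a_j)h_j,\qquad a_j\ge R(h_{j-1})\qquad(j<0),\tag{11}$$

with $a_j=R(h_{j-1})$ in the tight case.

An eigencomponent that vanishes stays zero. So the set of eigenvalues present in $h_j$ is the same for all $j\le j_0$, for some $j_0<0$. Let $\mu'$ and $L'$ be its smallest and largest elements, and let $\Pi_{\mu'}$ and $\Pi_{L'}$ be the corresponding spectral projections.

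In the general case, put $V_j=\|\Pi_{\mu'}h_j\|$. For $j\le j_0$ we have $\mu'\le a_j\le a_+$, so $V_{j+1}\le cV_j$.

In the tight case, $a_j\in[\mu',L']$ for $j\le j_0$. Also $\mu'<L'$, since otherwise $h_{j+1}=0$. Put

$$V_j=\|\Pi_{\mu'}h_j\|^{\frac{L'}{\mu'+L'}}\,\|\Pi_{L'}h_j\|^{\frac{\mu'}{\mu'+L'}}.$$

Lemma 4 again gives $V_{j+1}\le cV_j$.

In both cases $V_j\le\|h_j\|\le q^j$. Hence $0<V_{j_0}\le q^{j_0}(c/q)^{j_0-j}$ for all $j<j_0$. Letting $j\to-\infty$ gives a contradiction. ∎

**Theorem 3.** Let $x^*$ be regular. In each of the two cases below, there are a neighborhood $U$ of $x^*$ and a constant $C$ such that every sequence (1) with $x^{-1},x^0\in U$ converges to a regular Pareto critical point $x^\infty$, and

$$\|x^k-x^\infty\|\le Cq^k\|g(x^0)\|.\tag{12}$$

**(a)** The parameters are arbitrary subject to $\max\{\alpha_{\min},\rho_i^k\}\le\alpha_i^k\le\alpha_{\max}$ and $\beta_k\ge\beta_{\min}>0$. Here $q<1$ depends only on $H$, $\alpha_{\max}$ and $\beta_{\min}$.

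**(b)** The method is pure BBDMO and every $\nabla^2F_i(x^*)$ is positive definite. Here $q$ is any number with

$$\frac{\kappa_T-1}{\kappa_T+1}<q<1.$$

For every $n>m$ and every $\kappa_T>1$, the threshold in (b) is attained by a quadratic problem.

*Proof.* In case (b), the quotients formed from points near $x^*$ lie in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, and we set $\beta_{\min}=1$. In both cases, take $a_-=\alpha_{\min}$ and $a_+=\max\{L,\alpha_{\max}/\beta_{\min}\}$, and let $\varepsilon$ be given by Lemma 5.

By Lemma 3, there is a ball $\mathcal B$ centered at $x^*$ such that $h_0,\dots,h_k$ is an $\varepsilon$-orbit as long as $x^{-1},\dots,x^k\in\mathcal B$. In case (b) the orbit is tight. Lemma 5 and (8) then give

$$\|s^j\|\le2\|h_j\|/\alpha_{\min}\le C'q^j\|h_0\|\qquad(0\le j\le k).$$

Thus $\|x^{k+1}-x^0\|\le C'\|h_0\|/(1-q)$. If $U$ is small enough, then $x^{k+1}$ lies in the concentric ball of half the radius, and the induction continues.

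Summing the steps gives convergence and (12). Since $h_k\to0$, (8) gives $g(x^\infty)=0$. If $\mathcal B$ is small enough, $x^\infty$ is regular by continuity.

For sharpness, write $\mathbb R^n=T\oplus T^\perp$ with $\dim T=n-m+1$, and let $A=H\oplus I$. Let $b_1,\dots,b_m$ be the vertices of a simplex in $T^\perp$ with centroid $0$. Put $F_i(x)=\frac12\langle x,Ax\rangle+\langle b_i,x\rangle$. The origin is regular, and on $T$ pure BBDMO is exactly the BB method for $H$. Let $Hx^0$ and $s^{-1}$ be parallel to the sum of unit eigenvectors for $\mu$ and $L$. By (3), every step multiplies $\|x^k\|$ by $(L-\mu)/(L+\mu)$. ∎

Part (a) does not require convexity. It covers the safeguarded quotients and the three line searches of Chen et al. (2023a), provided that $\alpha_{\max}$ exceeds the local Lipschitz constants of the gradients. For $m=1$, part (b) is the local theorem of Yang and Yuan (2026a).

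Condition (R1) cannot be dropped. In the homogeneous example of Theorem 1, divergent orbits start arbitrarily close to the common minimizer. Condition (R2) cannot be dropped either.

**Proposition 1.** There are two strictly convex quadratics on $\mathbb R^3$ with the same Hessian, and a Pareto optimal point satisfying (R1) and (R3), such that pure BBDMO leaves a fixed neighborhood of this point from arbitrarily close starting pairs.

*Proof.* Let $M=\operatorname{diag}(1,2)$ and $b=(1,1)$, and let $K$ be large. For $x=(u,z)\in\mathbb R^2\times\mathbb R$, put

$$F_1(x)=\tfrac12\langle u+Kzb,M(u+Kzb)\rangle+\tfrac12z^2,\qquad F_2(x)=F_1(x)-z.$$

The origin satisfies (R1) and (R3), with $\lambda^*=(1,0)$. We have $\nabla F_1=(h,G)$, where $h=M(u+Kzb)$ and $G=K\langle b,h\rangle+z$. The two quotients have a common value $\alpha$. As long as $G\le1$, the step is

$$s=-(h,\min\{G,0\})/\alpha.\tag{13}$$

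This recursion is positively homogeneous, so it suffices to show that it has an unbounded orbit.

Fix a small $\theta>0$. Say that a state has *scale* $r>0$ if

$$\|h/r-(1,2)\|\le\theta,\qquad|z|\le r,\qquad\alpha\ge1/\theta.$$

Start from such a state. While $G>0$, the variable $z$ is fixed and $h$ follows the scalar BB method for $M$. As $\theta\to0$ the first step becomes negligible. By (4), the slopes of $h_0,\dots,h_6$ in the scalar recursion then tend to

$$2,\quad2,\quad-\tfrac12,\quad\tfrac18,\quad-\tfrac12,\quad32,\quad-128.$$

By (3), the first components of $h_k/r$ have positive limits. Also $G/(Kr)=\langle b,h/r\rangle+O(1/K)$. So if $\theta$ is small and $K$ is large, then $G>0$ at steps $0,\dots,5$, whereas $G$ is negative and of exact order $Kr$ at step $6$.

At that step, $z$ increases by an amount $\ell$ of exact order $Kr$, and $u$ changes by $O(r)$. Consequently $h_7=K\ell\,(1,2)+O(r)$, the new $z$ is $O(Kr)$, and the new $\alpha$ is of exact order $K^2$. For large $K$, the new state has scale $K\ell\ge2r$.

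The pair $x^0=(r,r,0)$, $x^{-1}=x^0-re_3$ has scale $r$. Its orbit under (13) is therefore unbounded. ∎

### 4.3 Superlinear Convergence

Suppose that $\dim T=2$ and $\kappa_T>1$. For nonzero $h\in T$, let $h^{(1)},h^{(2)}$ be its components along unit eigenvectors for $\mu,L$, and put

$$\xi(h)=\log|h^{(2)}/h^{(1)}|\in[-\infty,\infty].$$

Thus $\xi(h)=0$ exactly on the two diagonals between the eigendirections.

**Theorem 4.** Let $x^*$ be regular, with every $\nabla^2F_i(x^*)$ positive definite. Let pure BBDMO converge to $x^*$ without terminating, and put $\epsilon_k=\|x^k-x^*\|$.

**(a)** If $n=m$, or more generally if $\kappa_T=1$, then $\epsilon_{k+1}/\epsilon_k\to0$. If the Hessians are also Lipschitz near $x^*$, then $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-1})$, so the R-order is at least $(1+\sqrt5)/2$.

**(b)** If $n=m+1$ and $\kappa_T>1$, then one of the following holds:

- (i) $\epsilon_k^{1/k}\to0$;
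- (ii) $\xi(h_k)\to0$ and $\epsilon_k^{1/k}\to(\kappa_T-1)/(\kappa_T+1)$.

Moreover, in the setting of (b), for each $\theta>0$ there is a neighborhood $U$ of $x^*$ with the following property. Every run of pure BBDMO with $x^{-1},x^0\in U$ and $|\xi(h_0)|>\theta$ terminates or converges R-superlinearly to its limit.

*Proof.* Apply (12) to the tails of the sequence. Together with (8) and the Lipschitz continuity of $g$, this shows that $\epsilon_k/\|h_k\|$ is eventually bounded above and away from zero. By Lemma 3, the tails of $(h_k)$ are tight $\varepsilon$-orbits with $\varepsilon\to0$.

**(a)** Here $H=\mu I$. By (10), $a_k\to\mu$, and (9) gives $\|h_{k+1}\|=o(\|h_k\|)$. For large $k$, the points $x^{k-1},x^k,x^{k+1}$ therefore lie in the ball of radius $\epsilon_{k-1}$. With Lipschitz Hessians, we may take $\varepsilon=O(\epsilon_{k-1})$ in (9) and (10), which gives the second assertion.

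**(b)** Write $\xi_k=\xi(h_k)$ and

$$\omega_k=\big(2\xi_k^2-\xi_k\xi_{k+1}+\xi_{k+1}^2\big)^{1/2},$$

with $\omega_k=\infty$ if either entry is infinite. Note that $\omega_k\ge|\xi_k|$. For an exact BB step with finite entries, (4) gives $\xi_{k+1}=\xi_k-2\xi_{k-1}$, and hence $\omega_k=\sqrt2\,\omega_{k-1}$.

We claim that for each $\vartheta\in(0,\frac14]$ there is $\varepsilon>0$ such that tight $\varepsilon$-orbits satisfy

$$\omega_k\le1\quad\Longrightarrow\quad\omega_{k-1}\le\omega_k/\sqrt2+\vartheta\qquad(k\ge1).\tag{14}$$

Otherwise, take violations with $\varepsilon\to0$, and pass to limits $u_-,u,u_+$ of the normalized vectors $h_{k-1},h_k,h_{k+1}$. Both $\xi(u)$ and $\xi(u_+)$ are finite. Since $u$ has two nonzero components and $\mu\ne L$, the vector $(I-H/R(u_-))u$ is nonzero. It is therefore parallel to $u_+$. Finiteness of $\xi(u_+)$ forces $\mu<R(u_-)<L$, so $\xi(u_-)$ is finite. The limit is thus an exact step with finite entries, and continuity contradicts the violations. This proves (14).

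Suppose first that $\omega_k\le1$ infinitely often. Since $1/\sqrt2+\vartheta<1$, we can iterate (14) backwards from arbitrarily late indices. This gives

$$\omega_k\le\frac{\vartheta}{1-1/\sqrt2}\le4\vartheta\tag{15}$$

throughout any tail on which (14) holds. Hence $\xi_k\to0$ and $a_k\to(\mu+L)/2$. By (9), $\|h_{k+1}\|/\|h_k\|\to(L-\mu)/(L+\mu)$, which is (ii).

Suppose instead that $\omega_k>1$ for all large $k$. If (i) fails, then $q^{-k}\|h_k\|$ is unbounded for some $q\in(0,1)$, so there are infinitely many records. The construction in the proof of Lemma 5 yields an exact tight orbit (11) in which both eigencomponents are present for $j\le j_0$. On this orbit, $\omega_j$ is finite for $j<j_0$ and tends to $0$ as $j\to-\infty$. But each such $\omega_j$ is a limit of numbers greater than $1$. This contradiction proves (i).

For the last assertion, take $\vartheta=\min\{\theta,1\}/4$. By Theorem 3, we can choose $U$ so that every run from $U$ satisfies (14) for all $k\ge1$ and converges to a regular point $x^\infty$ close to $x^*$. The two reduced eigenvalues are simple, so the eigenvectors vary continuously. We may therefore assume that the diagonals at $x^\infty$, projected onto $T$, have $|\xi|<\frac12$. If alternative (ii) holds at $x^\infty$, then $\omega_k\le1$ for all large $k$. By (15), $|\xi_0|\le\theta$, contrary to the assumption. ∎

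For $n=m$, the conclusion also holds for the published algorithm with its line searches.

**Corollary 2.** Let $n=m$, let $x^*$ be regular, and let $u$ be a unit vector spanning $T$. Assume that

$$c_i:=\langle u,\nabla^2F_i(x^*)u\rangle\in(\alpha_{\min},\alpha_{\max})\qquad(i\in[m]).$$

Suppose that Algorithm 5 of Chen et al. (2023a), with any of its three line searches and sufficient decrease parameter $\sigma<\frac12$, generates an infinite sequence converging to $x^*$. Then the algorithm eventually coincides with pure BBDMO, and the conclusions of Theorem 4(a) hold.

*Proof.* By (8), the directions of $s^{k-1}$ and $d^k$ approach $\pm u$. Hence $\rho_i^k\to c_i$, and the safeguards are eventually inactive. By Lemma 2 and Taylor's formula,

$$F_i(x^k+d^k)-F_i(x^k)=\big(-\tfrac12c_i+o(1)\big)\|d^k\|^2,\qquad\langle\nabla F_i(x^k),d^k\rangle=\big(-c_i+o(1)\big)\|d^k\|^2.$$

So the Armijo rule eventually accepts $\beta_k=1$. The nonmonotone rules do too, because their reference values are at least $F(x^k)$. The proof of Theorem 4(a) now applies, with (12) supplied by Theorem 3(a). ∎

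### 4.4 Global Convergence

By Sect. 3, some safeguard is necessary. To retain Theorems 3(b) and 4, it should eventually stop acting. We bound the step length, as Burdakov et al. (2019) do for one objective. Their nonquadratic theorem needs a sufficiently small fixed bound, whereas we let the bound decrease.

> **Algorithm 1 (BBDMO with bounded steps).**
> Choose $x^{-1}\ne x^0$, $\delta>0$ and $p\in(\frac12,1]$. For $k=0,1,\dots$:
>
> 1. Compute $d^k=d(x^k,\rho^k)$. Stop if $d^k=0$.
> 2. Set $\delta_k=\delta/(k+1)^p$ and $\beta_k=\min\{1,\delta_k/\|d^k\|\}$.
> 3. Set $x^{k+1}=x^k+\beta_kd^k$.

The algorithm uses no function values or problem constants. Its iterates do not change when the objectives are multiplied by positive constants.

**Theorem 5.** Assume that $\mu_iI\preceq\nabla^2F_i\preceq L_iI$ on $\mathbb R^n$, with $\mu_i>0$, for all $i\in[m]$. For every starting pair and all admissible $\delta$ and $p$, Algorithm 1 converges to a Pareto optimal point $x^*$. If $x^*$ is regular, then $\beta_k<1$ only finitely often. In that case

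$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\frac{\kappa_T-1}{\kappa_T+1},$$

and, unless the algorithm terminates, the conclusions of Theorem 4(a) and (b) hold.

*Proof.* A Pareto critical point is the unique minimizer of a strongly convex weighted sum, so it is Pareto optimal. We may therefore assume that the sequence is infinite. We have $\rho_i^k\in[\mu_i,L_i]$. By Lemma 1,

$$F_i(x^{k+1})\le F_i(x^k)-\mu_i\min\{\delta_k,\|d^k\|\}\,\|d^k\|+\tfrac12L_i\delta_k^2.$$

Each $F_i$ is bounded below and $\sum_k\delta_k^2<\infty$. Hence each sequence $F_i(x^k)$ converges, $(x^k)$ is bounded, and the middle terms are summable. Since $\sum_k\delta_k=\infty$, it follows that $\liminf_k\|d^k\|=0$.

Along a subsequence, $d^k\to0$, $x^k\to x^*$, and the weights in Lemma 1 converge to some nonzero $w\ge0$. Then $x^*$ minimizes the strongly convex function $f=\sum_iw_iF_i$, so it is Pareto optimal. The whole sequence $f(x^k)$ converges, and its limit must be $f(x^*)$. Hence $x^k\to x^*$.

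Now let $x^*$ be regular, and put $t_k=\|h_k\|/\delta_k$. By (8) and the definition of $\beta_k$,

$$a_k=\max\Big\{\sum_i\lambda_i(x^k)\rho_i^k,\ (1+o(1))\,t_k\Big\}.$$

Let $B_0=2\max_iL_i$. If $k$ is large and $t_k\ge B_0$, then $a_k=(1+o(1))t_k\ge L$, and (9) gives

$$\|h_{k+1}\|\le\|h_k\|-\tfrac12\mu\delta_k.\tag{16}$$

Since $\sum_k\delta_k=\infty$, we must have $t_k<B_0$ infinitely often. By (9), there is also $\Gamma\ge1$ such that $\|h_{k+1}\|\le\Gamma\|h_k\|$ for large $k$.

Put $B=2\Gamma B_0$. For large $k$,

$$\delta_k/\delta_{k+1}\le\min\{2,\ B/(B-\mu/2)\}.$$

If $t_k<B_0$, then $t_{k+1}\le B$. If $B_0\le t_k\le B$, then (16) again gives $t_{k+1}\le B$. Hence $(t_k)$ is bounded, and $(\beta_k)$ is bounded away from zero.

Theorem 3(a), applied to a tail, shows that $\|d^k\|$ decays geometrically. Since $\delta_k$ decays only polynomially, $\beta_k=1$ for all large $k$. The remaining assertions follow from Theorems 3(b) and 4. ∎

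## 5. Relation to Reported Numerical Results

We report no new experiments. Chen et al. (2023a, Tables 1 and 2) test 18 problems, on which BBDMO with monotone line search needs between 1 and about 10 iterations on average. Twelve of these problems have $n=m$. Four others, JOS1a–d, have Hessians that are multiples of the identity. For these 16 problems, $\kappa_T=1$ at every regular Pareto point, however imbalanced or ill-conditioned the objectives are.

This is the superlinear regime of Theorem 4(a), which is consistent with the small iteration counts. The hypotheses need not hold in every run; for example, the problem Deb has a linear objective. To test how the method handles conditioning near the Pareto set, one needs problems in which both $n-m$ and $\kappa_T$ are large.

## 6. Conclusions

Raydan's theorem fails for BBDMO as soon as there are two objectives and two variables. With four objectives, no choice between the long and short formulas prevents failure on an open set. The local theory does survive. Near a regular Pareto point, BBDMO follows the scalar BB method for the reduced Hessian, which determines its sharp linear rate and yields superlinear convergence when $n-m\in\{0,1\}$. A diminishing step bound makes the method globally convergent on strongly convex problems and preserves these rates at regular limits.

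Two questions remain open. We do not know whether failure on a set of starting pairs of positive measure can occur with two or three objectives. We also have no rate for Algorithm 1 when its limit is not regular.

## References

Barzilai, J., Borwein, J. M. (1988). Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 141–148.

Burdakov, O., Dai, Y.-H., Huang, N. (2019). Stabilized Barzilai-Borwein method. arXiv:1907.06409.

Chen, J., Tang, L., Yang, X. (2023a). A Barzilai-Borwein descent method for multiobjective optimization problems. *European J. Oper. Res.* 311, 196–209. Numbering follows arXiv:2204.08616.

Chen, J., Tang, L., Yang, X. (2023b). Barzilai-Borwein proximal gradient methods for multiobjective composite optimization problems with improved linear convergence. arXiv:2306.09797.

Chen, J., Tang, L., Yang, X. (2024). Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.

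Chen, J., Yang, X. (2026). Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.

Dai, Y.-H. (2013). A new analysis on the Barzilai-Borwein gradient method. *J. Oper. Res. Soc. China* 1, 187–198.

Dai, Y.-H., Fletcher, R. (2005). Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming. *Numer. Math.* 100, 21–47.

Dai, Y.-H., Hager, W. W., Schittkowski, K., Zhang, H. (2006). The cyclic Barzilai-Borwein method for unconstrained optimization. *IMA J. Numer. Anal.* 26, 604–627.

Dai, Y.-H., Huang, Y., Liu, X.-W. (2019). A family of spectral gradient methods for optimization. *Comput. Optim. Appl.* 74, 43–65.

Dai, Y.-H., Liao, L.-Z. (2002). R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* 22, 1–10.

Fliege, J., Graña Drummond, L. M., Svaiter, B. F. (2009). Newton's method for multiobjective optimization. *SIAM J. Optim.* 20, 602–626.

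Fliege, J., Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 479–494.

Hillermeier, C. (2001). *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach.* Birkhäuser.

Maratos, N. (1978). *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems.* PhD thesis, University of London.

Morovati, V., Pourkarimi, L., Basirzadeh, H. (2016). Barzilai and Borwein's method for multiobjective optimization problems. *Numer. Algorithms* 72, 539–604.

Mukai, H. (1980). Algorithms for multicriterion optimization. *IEEE Trans. Automat. Control* 25, 177–186.

Prudente, L. F., Souza, D. R. (2023). Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.

Raydan, M. (1993). On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13, 321–326.

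Yang, S., Yuan, Y.-X. (2026a). The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.

Yang, S., Yuan, Y.-X. (2026b). Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics. arXiv:2609.12084.
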